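# A Short Proof of the Approximation Theorem for Decision Tree Design

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ohta proved that a probabilistic decision tree within a factor $1+\varepsilon$ of the optimum can be designed in polynomial time. Here tests are conditionally independent and take unit time, losses lie in $[0,1]$, the cost is the expected number of tests plus $\rho$ times the expected loss, and $\varepsilon>0$ and $\rho>1$ are fixed. This paper gives a shorter proof for the same algorithm, with the same height and time bounds. An arbitrary tree is cut at each of the depths $0,\dots,n$, and the resulting cost estimates form one scalar recurrence. The recurrence shows that the best tree of height at most $n$ costs at most $1/(1-(1-1/\rho)^{n+1})$ times the optimum. This factor improves the original one for $n\ge1$, and it is best possible when the instance size is unrestricted.

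**key words:** *decision tree, approximation algorithm, statistical decision problem, truncation*

## 1. Introduction

Decision trees describe how a diagnosis or recognition system chooses tests, one after another, before it acts on an unknown state. When the tests are noisy, a design must balance the number of tests against the loss from a wrong action.

Reference (1) gave an approximation scheme for this problem. For unit-time, conditionally independent tests and losses in $[0,1]$, its main theorem (Theorem 2 there) states that a recursive procedure returns a tree with relative error at most $\varepsilon$. The tree has height at most an explicit constant $h$, and the procedure takes $O(b^hN^hKL)$ time, in the notation of Sect. 2. The proof compares a single leaf with the optimum, shows that subtrees of an optimal tree are optimal, and shows that relative error contracts from the subtrees to their parent. These three lemmas feed one induction for the existence of a shallow tree and another for the procedure.

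Related truncation results are known in other areas. In Bayesian sequential analysis, it is classical that the truncated risk converges to the untruncated risk when the loss is bounded [2], [3]. Cutting a tree once and applying Markov's inequality, as in Ref. (4), gives a height of order $\rho/\varepsilon$, which misses the logarithmic dependence on $1/\varepsilon$. Geometric convergence is known for value iteration [5], by an induction akin to that of Ref. (1), and for finite-horizon approximations of stochastic shortest paths [6].

The purpose of this paper is to replace the error analysis of Ref. (1) with a single lemma about the number of tests that a tree performs. The lemma uses no posterior distributions, no subtree costs and no optimality of the tree being cut. What remains is to observe that the procedure is an exhaustive search of bounded depth, and to count its calls. Sections 3 and 4.1 contain this proof. Section 5 shows that the lemma is tight.

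The procedure, the constant $h$ and the idea of cutting a tree come from Ref. (1). Using a whole range of cut depths has precedents in the randomized rent-or-buy strategy of Karlin et al. [7] and in the trade-off between height and expected cost of Saettler et al. [8]. The recurrence has the same form as the one in the greedy analysis of Nemhauser et al. [9]. No result of these papers is assumed below.

## 2. Preliminaries

An unknown state $u$ is drawn from a set of size $K$ according to a distribution $\mathbf Q$. There are $L$ actions, and action $a$ incurs the loss $d(u;a)$. The set $\mathcal T$ contains $N\ge1$ tests. Test $t$ yields the outcome $x\in\{0,\dots,b-1\}$ with probability $P_t(x|u)$, where $b\ge2$.

A decision tree $T$ carries a test at each internal node, one branch for each outcome, and an action at each leaf. A single leaf has height $0$. Let $W(T)$ be the expected number of tests performed and $D(T)$ the expected loss. The cost of $T$ is

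$$C(T)=W(T)+\rho D(T). \tag{1}$$

**Problem:** Given $\mathbf Q$, the $P_t(x|u)$, $d$, $\rho$ and $\varepsilon>0$, find an *$\varepsilon$-suboptimal* tree, that is, a tree of cost at most $(1+\varepsilon)C_{\rm opt}$, where $C_{\rm opt}$ is the minimum cost.

The assumptions are those of Ref. (1).

**Assumption 1:** Given the state, distinct tests have independent outcomes.

**Assumption 2:** A repeated test repeats its outcome, so only trees with no repeated test on a path are considered.

**Assumption 3:** All losses lie in $[0,1]$.

Assumption 3 is a normalization, since the scale of $d$ can be absorbed into $\rho$. If $\rho\le1$, a single leaf is optimal, because a leaf costs at most $\rho$ and any other tree costs at least $1$. We therefore take $\rho>1$ and put

$$\eta=1-\frac1\rho,\qquad h=\max\left(\left\lceil\log_\eta\frac{\varepsilon}{\rho-1}\right\rceil,\,0\right). \tag{2}$$

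Thus $h$ is the least integer $i\ge0$ with $(\rho-1)\eta^i\le\varepsilon$. Arithmetic and pointer operations take unit time.

## 3. Characteristics for Approximate Tree Design

Let $B_n$ denote the minimum cost of a tree of height at most $n$.

**Lemma 1:** Under Assumption 3, every tree $T$ and every $n\ge0$ satisfy

$$B_n-C(T)\le\eta^{n+1}B_n. \tag{3}$$

**Proof:** Let $p_k$ be the probability that $T$ performs more than $k$ tests, so that $W(T)=p_0+p_1+\cdots$. Put

$$r_k=B_n-\rho D(T)-(p_0+\cdots+p_{k-1}).$$

For $0\le k\le n$, cut $T$ at depth $k$: turn each internal node of that depth into a leaf with an arbitrary action. The cut tree performs $p_0+\cdots+p_{k-1}$ tests on average. Its action differs from that of $T$ with probability at most $p_k$, so its expected loss is at most $D(T)+p_k$. Since its cost is at least $B_n$, we have $r_k\le\rho p_k$. Hence

$$r_{k+1}=r_k-p_k\le\eta r_k\qquad(0\le k\le n),$$

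and therefore $B_n-C(T)\le r_{n+1}\le\eta^{n+1}r_0\le\eta^{n+1}B_n$. □

**Theorem 1:** Under Assumption 3, $B_h\le(1+\varepsilon)C_{\rm opt}$. In other words, some tree of height at most $h$ is $\varepsilon$-suboptimal.

**Proof:** Apply Eq. (3) with $n=h$ and $T$ optimal. Since $\eta^{h+1}\le\eta$, it first gives $B_h\le C_{\rm opt}/(1-\eta)=\rho C_{\rm opt}$. It then gives

$$B_h-C_{\rm opt}\le\eta^{h+1}\rho\,C_{\rm opt}=(\rho-1)\eta^hC_{\rm opt}\le\varepsilon C_{\rm opt}.\qquad\square$$

## 4. Approximate Algorithm

### 4.1 Basic Algorithm

For a test $t$, let $P_x=\sum_uQ(u)P_t(x|u)$, and let $\mathbf Q|x$ be the posterior distribution $Q(u)P_t(x|u)/P_x$. If $P_x=0$, any distribution may be used. Suppose that $T$ has $t$ at its root and subtrees $T_0,\dots,T_{b-1}$. By Assumptions 1 and 2, conditioning on the first outcome gives

$$C(T)=1+\sum_xP_x\,C(T_x), \tag{4}$$

where the cost of $T_x$ is taken under $\mathbf Q|x$.

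**Algorithm 1:** Call Search$(\mathbf Q,\mathcal T,h)$, where Search$(\mathbf Q,\mathcal S,n)$ does the following.

1. Form the cheapest single leaf under $\mathbf Q$.
2. If $n>0$, form one further candidate for each $t\in\mathcal S$. Its root is $t$, its subtree for outcome $x$ is returned by Search$(\mathbf Q|x,\mathcal S-\{t\},n-1)$, and its cost is computed by Eq. (4).
3. Return the first candidate of least cost, together with that cost.

This is the procedure Approx of Ref. (1). In place of the counter $n$, Approx carries a tolerance that equals $\varepsilon\eta^{-i}$ at recursion depth $i$. The tolerance is used only to permit step 2 when $\varepsilon\eta^{-i}<\rho-1$, and by Eq. (2) this condition is exactly $i<h$.

**Theorem 2:** Under Assumptions 1–3, for every $\rho>1$ and $\varepsilon>0$, Algorithm 1 returns an $\varepsilon$-suboptimal tree of height at most $h$, together with its cost, in $O(b^hN^hKL)$ time.

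**Proof:** Search$(\mathbf Q,\mathcal S,n)$ returns a cheapest tree among those of height at most $n$ with tests in $\mathcal S$. This follows by induction on $n$: such a tree is either a leaf or a test with $b$ subtrees of height at most $n-1$, and by Eq. (4) these subtrees can be minimized separately. The output therefore has cost $B_h$, and it is $\varepsilon$-suboptimal by Theorem 1.

The recursion has depth at most $h$ and branching at most $bN$, so there are at most $1+bN+\cdots+(bN)^h\le2(bN)^h$ calls. Charge each call $O(K)$ for computing its own $P_x$ and $\mathbf Q|x$, $O(KL)$ for step 1, and $O(1)$ for passing its result to its caller. Trees are passed by pointer, and $\mathcal S$ is a linked list from which $t$ is temporarily removed. The total is $O(b^hN^hKL)$. □

This completes the proof of the main theorem of Ref. (1). The rest of the paper is not needed for it.

### 4.2 Smaller Height and the Hamming Metric Loss Function

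By Lemma 1, any $n$ with $\eta^{n+1}\le\varepsilon/(1+\varepsilon)$ already gives $B_n\le(1+\varepsilon)C_{\rm opt}$. Theorem 2 therefore remains true when $h$ is replaced, both in the algorithm and in the bounds, by

$$h'=\left\lceil\log_\eta\frac{\varepsilon}{1+\varepsilon}\right\rceil-1\;\le\;\rho\ln\left(1+\frac1\varepsilon\right). \tag{5}$$

The experiments in Ref. (1) use $\rho=8$ with $\varepsilon=0.1$ and $0.2$. For these values, the exponents $h=32$ and $27$ become $h'=17$ and $13$.

For the Hamming loss, the actions are the states and every wrong answer has loss $1$. Step 1 then selects a most probable state in $O(K)$ time, so Algorithm 1 runs in $O(b^hN^hK)$ time. This is within the worst-case bound $O(b^hN^hK\log K)$ given in Ref. (1) for a branch-and-bound variant. The correctness of that variant's pruning rule, which makes it fast in practice, is a separate result and is not reproved here.

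## 5. Tightness of the Bound

**Theorem 3:** For every $\rho>1$ and $n\ge0$, the infimum of $C_{\rm opt}/B_n$ over all instances satisfying Assumptions 1–3 with $B_n>0$ is $1-\eta^{n+1}$.

**Proof:** Lemma 1 gives the lower bound. For the upper bound, take an integer $M\ge2$. Let the state $(z_0,\dots,z_n)$ be uniform on $\mathbb Z_M^{n+1}$, and put $y=z_0+\cdots+z_n$. An action is a guess of $y$, with loss $0$ if it is right and $1$ otherwise. For $0\le i\le n$, test $t_i$ reports $z_i$. With probability $1/\rho$, independently of everything else, it also reports $y$.

Run the tests in order until $y$ is reported or all the $z_i$ are known. This tree has no loss, so

$$C_{\rm opt}\le1+\eta+\cdots+\eta^n=\rho(1-\eta^{n+1}).$$

Now let $T$ have height at most $n$. Each test that it performs reports $y$ with probability $1/\rho$, whatever happened before. So $y$ is reported with probability at most $W(T)/\rho$. If $y$ is not reported, some $z_i$ is unseen, and $y$ is still uniform given the observations. Hence $D(T)\ge1-W(T)/\rho-1/M$, which means $C(T)\ge\rho(1-1/M)$. Thus

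$$\frac{C_{\rm opt}}{B_n}\le\frac{1-\eta^{n+1}}{1-1/M}.$$

Letting $M\to\infty$ completes the proof. □

## 6. Conclusion

The approximation theorem of Ref. (1) follows from one observation: a tree cut at any depth $k\le n$ costs at least as much as the best tree of height at most $n$. These $n+1$ inequalities form a geometric recurrence, which yields the accuracy guarantee, and counting recursive calls yields the time bound. The same recurrence gives the exact worst-case price of a height restriction.

The running time is still exponential in $\rho$. Whether it can be made polynomial in $\rho$ and $1/\varepsilon$ as well, as asked in Ref. (1), is not settled here.
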